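# The Exact Cost of a Small Eigengap in Subsampled Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling reduces the cost of functional principal component analysis (FPCA), but standard guarantees require a number of curves that is quadratic in the inverse relative eigengap $G$. We determine how much of this cost is unavoidable when the intrinsic dimension is fixed and the curves and their weights may be chosen freely. Let $D>2$ bound the principal subspace dimension plus the residual intrinsic dimension, and let $m$ be the largest integer strictly below $D$. At any fixed small accuracy level, the worst-case size of the best subsample has order $G^{1-2/m}$ if $m\ge3$, and order $\log G/\log\log G$ if $m=2$. The cost is therefore unbounded but always sublinear, and its exponent jumps at integer values of $D$. The upper bounds come from a selection criterion that preserves one Schur complement of the covariance operator. The lower bounds hold for every choice of nonnegative weights. The same orders govern functional linear regression with scalar response. In contrast, a subsample serving two subspace dimensions at once can require order $G$ curves.

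## 1 Introduction

Large collections of curves, such as astronomical spectra, are commonly summarized by a few functional principal components. When the collection is too large to decompose repeatedly, one can keep a weighted subsample and apply FPCA to it. A useful guarantee for this reduction must not involve the ambient dimension, which is infinite for functional data.

Several lines of work address this task. Cardot et al. (2010) study FPCA under survey designs, and He and Yan (2021) design a sampling probability for the principal subspace. The coresets of Cohen et al. (2015) and Feldman et al. (2016) preserve reconstruction errors. Extending Batson et al. (2012), Cohen et al. (2016) obtain relative operator norm error $\eta$ with $O(\eta^{-2})$ deterministically chosen observations at fixed stable rank. Converting this into subspace error $\epsilon$ by the Davis–Kahan bound requires $\eta$ of order $\epsilon/G$, so the size is quadratic in $G$.

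Exact reductions avoid the eigengap but depend on the ambient dimension. In $\mathbb R^d$, Carathéodory's theorem reproduces a covariance matrix with $O(d^2)$ observations (see Jubran et al., 2019). Babecki et al. (2023) study subgraphs that retain several Laplacian eigenpairs exactly. We know of no published dimension-free bound that is sublinear in $G$.

### 1.1 Review of Functional Principal Subspace Sampling

Let $x_1,\dots,x_N$ belong to a real, infinite dimensional Hilbert space. Their empirical covariance operator is
$$\widehat{\mathcal C}=\frac1N\sum_{n=1}^N x_n\otimes x_n=\sum_r\lambda_r\,\theta_r\otimes\theta_r,\qquad \lambda_1\ge\lambda_2\ge\cdots .$$
Suppose $\lambda_R>\lambda_{R+1}$, and let $\widehat P_R$ project onto the span of $\theta_1,\dots,\theta_R$. He and Yan (2021) describe the difficulty of the problem by
$$G_R=\frac{\lambda_R}{\lambda_R-\lambda_{R+1}},\qquad \Delta_R=\frac{\sum_{s>R}\lambda_s}{\lambda_{R+1}},$$
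with $\Delta_R=0$ if $\lambda_{R+1}=0$. Their method, FunPrinSS, makes $C$ independent draws with probabilities proportional to
$$\sum_{r\le R}\langle x_n,\theta_r\rangle^2/\lambda_r+\|(I-\widehat P_R)x_n\|^2/\lambda_R .$$
To guarantee subspace error $\epsilon$, their main theorem needs $C$ of order at least $G_R^2(R+\Delta_R)^2/\epsilon^2$. They emphasize that $R+\Delta_R$ is typically small for functional data. In that regime, the eigengap is the main remaining cost.

### 1.2 Limitation of Independent Sampling

Consider the two observations $(1,\pm\beta)\in\mathbb R^2$, where $\beta^2=1-1/G$ and $G$ is large. Here $G_1=G$. If they receive weights $(1\pm s)/2$, the leading direction turns by an angle $\varphi$ with $\tan2\varphi=2s\beta G$. FunPrinSS gives $s$ of order $C^{-1/2}$, which explains the factor $G^2$. Yet keeping each observation once gives no error at all.

The example suggests that careful weighting might remove the eigengap altogether. To make this question precise, call any $w\in[0,\infty)^N$ a *subsample*. Its *size* is its number of nonzero entries, and its covariance operator is
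$$\widetilde{\mathcal C}=\sum_n w_n\,x_n\otimes x_n .$$
It is *$\epsilon$-accurate* if the $R$-th and $(R+1)$-th eigenvalues of $\widetilde{\mathcal C}$ differ and its leading projection satisfies $\|\widetilde P_R-\widehat P_R\|\le\epsilon$.

Let $C^*(D,G,\epsilon)$ be the smallest number such that an $\epsilon$-accurate subsample of at most that size exists for every dataset and every $R$ satisfying
$$R+\Delta_R\le D,\qquad G_R\le G. \tag{1}$$
For fixed $D$ and $\epsilon$, does $C^*$ stay bounded as $G\to\infty$? If not, how fast does it grow?

### 1.3 Contributions of This Work

Theorem 4 determines the growth up to constant factors for every $D>2$ and every sufficiently small fixed $\epsilon$.

| Dimension bound | Order of $C^*$ as $G\to\infty$ |
|---|---|
| $2<D\le3$ | $\log G/\log\log G$ |
| $3<D\le4$ | $G^{1/3}$ |
| $4<D\le5$ | $G^{1/2}$ |
| $m<D\le m+1$, $m\ge3$ | $G^{1-2/m}$ |

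For $D\le2$ the data have rank at most two, so three curves suffice.

The upper bounds use a deterministic selection rule. It balances a nonlinear function of the weights, namely a Schur complement taken inside the eigengap. Such complements are classical in perturbation theory; Dinh et al. (2026) use them for independent samples. Bounding the number of fractional weights is an idea from Beck and Fiala (1981) and the cube method of Deville and Tillé (2004). Our new step is to show that the fractional observations lie near a quadratic cone, whose dimension determines the exponent.

The power lower bound adapts the test functions of Payne, Pólya and Weinberger (1956) and the centering idea of Hersch (1970). It ends with a positivity argument of the kind used for spherical designs by Delsarte et al. (1977). The logarithmic lower bound combines the familiar small eigenvalue splitting of a symmetric tridiagonal matrix with a connectivity obstruction, as in Babecki et al. (2023).

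These results concern subsample size. Our rule uses the full sample eigenpairs, as does the exact FunPrinSS probability, and we make no claim about its running time.

Throughout, $m=\lceil D\rceil-1\ge2$. The constant $K$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $m$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $|\cdot|$ for the Euclidean norm.

Section 2 defines the selection rule and Section 3 analyzes it. Section 4 treats regression. Proofs are in the appendices.

## 2 Penalized Subsample Selection for FPCA

Fix a dataset and an $R$ satisfying (1), and work in the span of the data. If the span has dimension at most $m+1$, Carathéodory's theorem gives $\widetilde{\mathcal C}=\widehat{\mathcal C}$ with at most $(m+1)(m+2)/2$ curves. We therefore assume $\lambda_{m+2}>0$. Then $\Delta_R\ge1$, so $R\le m$.

### 2.1 The Schur Complement inside the Eigengap

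Rescale the data so that $\lambda_R=1$, and set
$$g=1-\lambda_{R+1}\ge1/G,\qquad \mu=1-g/2,\qquad \delta=\mu-\lambda_{m+1}\in(0,1).$$
Let $S$ multiply each $\theta_r$ by $\max(\lambda_r,1)^{1/2}$. As in FunPrinSS, we remove the scale of the leading eigenvalues by passing to
$$A=S^{-1}\widetilde{\mathcal C}S^{-1},\qquad A^0=S^{-1}\widehat{\mathcal C}S^{-1}.$$

Let $\mathcal H_1=\operatorname{span}(\theta_1,\dots,\theta_m)$ and $\mathcal H_2=\mathcal H_1^\perp$. Let $\mathcal H_3\subset\mathcal H_2$ be spanned by the $\theta_s$ with $s\ge m+2$. Subscripts on operators denote the corresponding blocks. Define
$$W=\mu I-A_{22},\qquad B=W^{-1}A_{21},\qquad M=A_{11}+A_{12}B$$
whenever $W$ is invertible. For the full sample, $B=0$ and $M$ equals $M^0=A^0_{11}$. We regard $M$ as an $m\times m$ matrix.

### 2.2 The Selection Criterion

Write $S^{-1}x_n=a_n+\sqrt\delta\,z_n$, where $a_n\perp\mathcal H_3$ and $z_n\in\mathcal H_3$. Put
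$$\phi_n=a_n+z_n,\qquad Z=\frac1N\sum_n\|\phi_n\|^2,\qquad p_n=\frac{\|\phi_n\|^2}{NZ}.$$
This is the FunPrinSS probability with the contribution of $\mathcal H_3$ multiplied by $1/\delta$.

Given an integer $C$, make $C$ copies, called *items*, of each observation with $p_n>0$. An item $i$ copied from observation $n$ carries vectors $x_i,a_i,z_i,\phi_i$, obtained by dividing those of observation $n$ by $\sqrt{Np_n}$. Thus $\|\phi_i\|^2=Z$. Item weights $t_i\in[0,1]$ define a subsample through
$$\widetilde{\mathcal C}(t)=\frac1C\sum_i t_i\,x_i\otimes x_i .$$
The weights $t_i^0=p_n$ sum to $C$ and give $\widetilde{\mathcal C}(t^0)=\widehat{\mathcal C}$.

Measure departure from $t^0$ by
$$U(t)=\Big\|\sum_i(t_i-t_i^0)\Phi_i\Big\|^2,\qquad \Phi_i=(1,\ \phi_i\otimes\phi_i,\ \delta^{-1}a_i\otimes a_i).$$
The norm is that of the Hilbert direct sum, with Hilbert–Schmidt norms on operators. Set
$$\kappa=800(m+1)^4(m+2),\qquad \rho(X)=(1+\|X\|_{HS}^2)^{1/2}-1.$$

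**Selection rule.** Given an integer $C\ge4\kappa^2$ and a number $T\ge1$, minimize
$$F(t)=U(t)+\kappa\sum_it_i(1-t_i)+\rho\big(TC\,[M(t)-M^0]\big) \tag{2}$$
over the compact set $\Omega=\{t:\ 0\le t_i\le1,\ U(t)\le2\kappa C\}$.

Appendix A.3 shows that $W\succ0$ on $\Omega$, so $F$ is smooth there. The second term of (2) pushes weights to zero or one. The third protects the eigengap.

## 3 Theoretical Analysis of the Optimal Subsample Size

### 3.1 Operator Perturbation

The first lemma shows that only the matrix $M$ must be accurate on the scale of the eigengap.

**Lemma 1.** *Let $0<\eta\le1/4$. If $W\succ0$, $\|B\|\le\eta$ and $\|M-M^0\|\le\eta g$, then the subsample is $7\sqrt R\,\eta$-accurate.*

### 3.2 Main Results

We first outline where the exponent comes from. The derivative of $M$ in the weight $t_i$ has the form $C^{-1}y_iy_i^T$ with $y_i\in\mathbb R^m$. At a minimizer of (2), the first order conditions make $y_i^TQy_i$ small for all fractional weights, with one common matrix $Q$. These $y_i$ thus lie near a cone whose directions form a set of dimension $m-2$. The second order conditions allow only boundedly many fractional weights in each class of the following partition.

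**Lemma 2.** *Let $Q$ be a symmetric $m\times m$ matrix with $\|Q\|\le\Theta$, and let $0<\omega\le1/2$. The set $\{y:|y|\le1,\ |y^TQy|\le\omega\}$ can be partitioned so that $|y^TQy'|\le9$ whenever $y,y'$ share a class. The number of classes is at most*
$$K\big(1+\Theta^{(m-2)/2}\big)\quad(m\ge3),\qquad\quad 3+\frac{\log(2+2\Theta)}{\log(1/\omega)}\quad(m=2).$$

**Proposition 3.** *Put $\omega=(2\kappa/C)^{1/2}$. Every minimizer of (2) satisfies*
$$W\succ0,\qquad \|B\|\le8(m+1)\omega,\qquad \|M-M^0\|\le2\kappa/T.$$
*The size of its subsample is at most*
$$2C+K\big(1+(T/C)^{(m-2)/2}\big)\quad(m\ge3),\qquad\quad 2C+K\Big(1+\frac{\log T}{\log C}\Big)\quad(m=2).$$

Balancing these terms gives the upper bounds in the main theorem.

**Theorem 4.** *Let $D>2$ and $m=\lceil D\rceil-1$. There are constants $K,\epsilon_0>0$ depending only on $m$, and $c>0$ depending only on $D$, such that the following hold for $G\ge16$ and $0<\epsilon\le\epsilon_0$.*

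*(i) If $m=2$, then*
$$c\Big(\epsilon^{-2}+\frac{\log G}{\log\log G}\Big)\le C^*(D,G,\epsilon)\le K\Big(\epsilon^{-2}+\frac{\log G}{\log\log G}\Big).$$

*(ii) If $m\ge3$, then*
$$c\big(\epsilon^{-2}+G^{1-2/m}\big)\le C^*(D,G,\epsilon)\le K\big(\epsilon^{-2}+(G/\epsilon)^{1-2/m}\big).$$

The bounds involve neither $N$ nor $\lambda_1/\lambda_R$. Part (i) is sharp jointly in $G$ and $\epsilon$. Part (ii) is sharp in each variable when the other is fixed; we do not determine their joint dependence.

### 3.3 Optimality of the Selection Rule

The lower bounds come from three explicit datasets.

**Proposition 5.** *There is $\epsilon_0\in(0,1/2)$, depending only on $m$, with the following property. For $\tau,\epsilon\in(0,\epsilon_0]$ and every integer $L\ge4$, each row below is realized by a dataset with $R=1$.*

| | *Bound on $1+\Delta_1$* | *Bound on $G_1$* | *Lower bound on the size of an $\epsilon$-accurate subsample* |
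|---|---|---|---|
| (a) | $2+\tau$ | $2$ | $(4\epsilon^2/\tau+1/L)^{-1}$ |
| (b) | $2+\tau$ | $(4L/\tau)^L$ | $L$ |
| (c), $m\ge3$ | $m+\tau$ | $KL^{m/2}/\tau$ | $L^{(m-2)/2}/K$ |

Every realization of a sampling scheme with nonnegative weights is a subsample in our sense. Below these sizes, any such scheme therefore fails with probability one.

### 3.4 Choice of $R$

The worst case in Theorem 4 is attained at $R=1$. For a prescribed $R\le m-1$, append $R-1$ long curves, orthogonal to each other and to the rest, to a dataset of Proposition 5. All covariance operators and spectral projections are then block diagonal. An accurate subsample restricts to an accurate one on the original block, so the lower bounds hold with $D-R+1$ in place of $D$. We leave open the exact order for a prescribed $R\ge2$.

In practice $R$ may be selected after subsampling, for example by the fraction of variance explained. Keeping just two candidates available can destroy the sublinear rate.

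**Proposition 6.** *There is an absolute constant $\epsilon_1>0$ with the following property. For $D>5$ and all sufficiently large $G$, some dataset satisfies (1) for both $R=1$ and $R=3$, while every subsample that is $\epsilon_1$-accurate for both has size at least $cG$. Here $c>0$ depends only on $D$.*

For $5<D\le6$, either subspace alone needs only $O(G^{3/5})$ curves.

## 4 Extension: Subsampled Functional Linear Regression

Suppose each curve has a scalar response $Y_n$, and write $\|\mathbf Y\|_N^2=N^{-1}\sum_nY_n^2$. The full sample and subsampled estimators considered by He and Yan (2021) are
$$\widehat\Psi=\widehat{\mathcal C}^+\hat\zeta,\qquad \widetilde\Psi=\widetilde{\mathcal C}^+\tilde\zeta,\qquad \hat\zeta=\frac1N\sum_nY_nx_n,\qquad \tilde\zeta=\sum_nw_nY_nx_n .$$
The superscript $+$ denotes inversion on the leading $R$ eigenfunctions.

Define $C^*_{\rm FLR}(D,G,\epsilon)$ like $C^*$, with the bound on projections replaced by the prediction error bound
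$$\Big(\frac1N\sum_n\langle x_n,\widetilde\Psi-\widehat\Psi\rangle^2\Big)^{1/2}\le\epsilon\|\mathbf Y\|_N. \tag{3}$$
The worst case now also ranges over responses, and the weights may depend on them.

**Theorem 7.** *After adjusting the constants, $C^*_{\rm FLR}(D,G,\epsilon)$ satisfies the upper bounds of Theorem 4, and the lower bounds with $\sqrt\epsilon$ in place of $\epsilon$. For fixed small $\epsilon$, it therefore has the same order in $G$ as $C^*$.*

## Appendix A Proofs for Section 3

### A.1 Proof of Lemma 1

Write $P=\widehat P_R$. The operator $\widetilde{\mathcal C}-\mu I$ is congruent to $A-\mu S^{-2}$. The latter has the negative definite block $-W$, with Schur complement $M-\mu(S^{-2})_{11}$.

The matrix $M^0-\mu(S^{-2})_{11}$ is diagonal. Its first $R$ entries are at least $g/2$ and its other entries are at most $-g/2$. Since $\|M-M^0\|\le g/4$, Sylvester's law of inertia shows that $\widetilde{\mathcal C}$ has exactly $R$ eigenvalues above $\mu$, and all others below $\mu$.

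Let $v$ be a unit eigenfunction with eigenvalue $\mu+b$, where $b>0$. Put $u=Sv$, so that $Au=(\mu+b)S^{-2}u$. The $\mathcal H_2$ component of this equation gives
$$v_2=u_2=(W+bI)^{-1}WBu_1.$$
Substitution into the $\mathcal H_1$ component gives
$$(M^0+E)u_1=(\mu+b)S^{-2}u_1,\qquad E=M-M^0-bB^*W(W+bI)^{-1}B. \tag{4}$$
Because $0\prec W\preceq I$,
$$\|v_2\|\le\frac{\eta\|u_1\|}{1+b},\qquad \|E\|\le\eta\Big(g+\frac b{1+b}\Big)\le\frac12 .$$

We have $\langle u_1,M^0u_1\rangle\ge\|Pu_1\|^2\ge\|u_1\|^2-1$. Pairing (4) with $u_1$ thus yields $\frac12\|u_1\|^2-1\le1+b$. In particular $\|u_1\|\le2(1+b)$, and $\|v_2\|\le2\eta$.

The rows $R<s\le m$ of (4) give
$$\|(I-P)v_1\|\le\frac{\|E\|\,\|u_1\|}{g/2+b}\le\frac{3\eta\|u_1\|}{1+b}\le6\eta .$$
Here we used $g/(g/2+b)\le2/(1+b)$ and $b/(g/2+b)\le1$. Hence $\|(I-P)v\|\le7\eta$ for each of the $R$ leading eigenfunctions. The two projections have equal rank, so
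$$\|\widetilde P_R-P\|=\|(I-P)\widetilde P_R\|\le7\sqrt R\,\eta.\qquad\square$$

### A.2 Proof of Lemma 2

Diagonalize $Q$ and multiply each coordinate by the square root of the corresponding absolute eigenvalue. This maps $y$ to $(a,b)\in\mathbb R^p\times\mathbb R^{m-p}$, where $p$ is the number of nonnegative eigenvalues, and
$$y^TQy'=\langle a,a'\rangle-\langle b,b'\rangle,\qquad |a|^2+|b|^2\le\Theta,\qquad \big||a|^2-|b|^2\big|\le\omega .$$
If $p\in\{0,m\}$, one class suffices by Cauchy–Schwarz. Assume $0<p<m$.

*The case $m\ge3$.* Points with $|a|\le2$ have $|b|^2\le5$ and form one class. Every other point lies in a shell $2^j<|a|\le2^{j+1}$, with $j\ge1$ and $2^j<\sqrt\Theta$. On this shell,
$$0<|b|^2\le5\cdot4^j,\qquad \big||a|-|b|\big|\le2^{-j}.$$

Partition the unit spheres of $\mathbb R^p$ and $\mathbb R^{m-p}$ into cells of diameter at most $2^{-j}$. Classify points of the shell by the cells containing $a/|a|$ and $b/|b|$. This requires $O(2^{j(p-1)}2^{j(m-p-1)})=O(2^{j(m-2)})$ classes. Within a class,
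$$\big|\langle a,a'\rangle-|a||a'|\big|\le2,\qquad \big|\langle b,b'\rangle-|b||b'|\big|\le\tfrac52,\qquad \big||a||a'|-|b||b'|\big|\le2+\sqrt5 .$$
The sum of these bounds is below 9. Summing the geometric series over $j$ gives the stated count.

*The case $m=2$.* Put $\alpha=a+b$ and $\beta=a-b$. Then
$$y^TQy'=\tfrac12(\alpha\beta'+\alpha'\beta),\qquad |\alpha\beta|\le\omega,\qquad \alpha^2+\beta^2\le2\Theta .$$
Points with $|\alpha|,|\beta|\le1$ form one class. Group points with $|\alpha|>1$ by the intervals $\omega^{-j}<|\alpha|\le\omega^{-j-1}$, $j\ge0$. Within a group, $|\alpha\beta'|\le\omega|\alpha|/|\alpha'|\le1$, and likewise $|\alpha'\beta|\le1$. There are at most $1+\log(2+2\Theta)/(2\log(1/\omega))$ such groups. Treat $|\beta|>1$ in the same way. $\square$

### A.3 Proof of Proposition 3

*Step 1: bounds on $\Omega$.* Put $k=m+1-R\in[1,m]$. By (1), $\sum_{s>R}\lambda_s\le k\mu$. The first $k$ terms of this sum are at least $\lambda_{m+1}$, and the first $k+1$ are at least $\lambda_{m+2}$. Therefore
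$$\sum_{s\ge m+2}\lambda_s\le m\delta,\qquad \mu-\lambda_{m+2}\ge\frac1{2m+2}. \tag{5}$$
It follows that $1\le Z\le2m+1$. Below we use only $1\le Z\le2m+2$. The assumption $C\ge4\kappa^2$ gives $\omega\le C^{-1/4}\le1/(8m+8)$.

On $\Omega$ we have $U(t)\le\omega^2C^2$. Relative to $\mathcal H_3^\perp\oplus\mathcal H_3$, the two diagonal blocks of $A-A^0$ consequently have norm at most $\delta\omega$. The off-diagonal block has norm at most $\sqrt\delta\,\omega$.

Let $J$ act on $\mathcal H_2$ by multiplying $\theta_{m+1}$ by $\delta^{-1/2}$ and fixing $\mathcal H_3$. Then
$$\|J(A-A^0)_{22}J\|\le2\omega,\qquad \|JA_{21}\|\le2\sqrt\delta\,\omega .$$
By (5), $J(\mu I-A^0_{22})J\succeq I/(2m+2)$. Thus
$$JWJ\succeq\frac I{4m+4},\qquad \|B\|=\|J(JWJ)^{-1}JA_{21}\|\le8(m+1)\omega\le1. \tag{6}$$
In particular $W\succ0$ and $\|W_{33}^{-1}\|\le4m+4$.

*Step 2: the minimizer.* Let $t$ minimize $F$. All three terms of (2) are nonnegative, and $F(t)\le F(t^0)\le\kappa C$. Hence
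$$U(t)\le\kappa C,\qquad \|M-M^0\|\le\frac{\kappa C+1}{TC}\le\frac{2\kappa}T,\qquad \sum_it_i\le C+\sqrt{\kappa C}\le2C .$$
At most $2C$ items have weight one. It remains to count the *fractional* items, for which $0<t_i<1$. The constraint on $U$ is inactive. The unconstrained first and second order conditions therefore apply in the fractional coordinates.

*Step 3: first order conditions.* Write $S^{-1}x_i=u_i+v_i$, with $u_i\in\mathcal H_1$ and $v_i\in\mathcal H_2$. Set $y_i=u_i+B^*v_i$. By (6), $|y_i|^2\le2Z$.

Let dots denote derivatives along $t+sh$ at $s=0$. Direct differentiation gives
$$\dot B=\frac1C\sum_ih_iW^{-1}v_iy_i^T,\qquad \dot M=\frac1C\sum_ih_iy_iy_i^T,\qquad \ddot M=\frac2{C^2}\sum_{i,j}h_ih_j\langle v_i,W^{-1}v_j\rangle\,y_iy_j^T. \tag{7}$$

Put $Q=T\,(\nabla\rho)(TC[M-M^0])$. This matrix is symmetric and $\|Q\|\le T$. For a fractional item,
$$0=\partial_iF=\partial_iU+\kappa(1-2t_i)+y_i^TQy_i .$$
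Since $\|\Phi_i\|\le2Z/\delta$ and $\kappa\le C$,
$$|y_i^TQy_i|\le2\sqrt{\kappa C}\,\|\Phi_i\|+\kappa\le5Z\sqrt{\kappa C}/\delta .$$

Apply Lemma 2 to the vectors $y_i/\sqrt{2Z}$ and the matrix $2\delta Q/(5C)$, with $\Theta=T/C$ and our $\omega$. It partitions the fractional items into classes within which
$$|y_i^TQy_j|\le45ZC/\delta. \tag{8}$$

*Step 4: second order conditions.* The space $\mathcal H_3$ has codimension one in $\mathcal H_2$. Block inversion of $W\succ0$ therefore gives scalars $\gamma_i$ such that
$$\langle v_i,W^{-1}v_j\rangle=\delta\langle z_i,W_{33}^{-1}z_j\rangle+\gamma_i\gamma_j. \tag{9}$$

Suppose a class contains at least $q=(m+1)(m+2)$ items. The conditions
$$\sum_ih_iy_iy_i^T=0,\qquad \sum_ih_i\gamma_iy_i=0,\qquad \sum_ih_i\,a_i\otimes a_i=0$$
consist of $m(m+1)/2+m+(m+1)(m+2)/2=q-1$ linear equations. They have a unit solution $h$ supported on $q$ items of the class. It satisfies $(\sum_i|h_i|)^2\le q$.

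We bound the second derivative of each term of (2) along $h$. By the third condition,
$$\ddot U=2\Big\|\sum_ih_i\Phi_i\Big\|^2\le2q(1+Z^2).$$
The middle term contributes $-2\kappa$. By the first condition $\dot M=0$, so the last term contributes $C\operatorname{tr}(Q\ddot M)$. The second condition removes $\gamma_i\gamma_j$ when (9) is inserted into (7). Using (8),
$$|C\operatorname{tr}(Q\ddot M)|\le\frac{2q}C\cdot(4m+4)Z\delta\cdot\frac{45ZC}\delta=360(m+1)qZ^2 .$$
Since $2\kappa\ge400(m+1)qZ^2$, we obtain $\ddot F<0$, contradicting minimality.

Every class thus has fewer than $q$ items. The size bounds follow from Lemma 2, using $\log(1/\omega)\ge\frac14\log C$ when $m=2$. $\square$

### A.4 Proof of Theorem 4

Set
$$\eta=\frac{\epsilon}{7\sqrt m},\qquad C_0=\Big(\frac{2\kappa}\eta\Big)^2,\qquad T=G\sqrt{C_0}.$$
For $C\ge C_0$, Proposition 3 gives $\|B\|\le\eta$ and $\|M-M^0\|\le\eta/G\le\eta g$. By Lemma 1, the subsample is $\epsilon$-accurate.

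If $m\ge3$, take $C=\lceil C_0+T^{1-2/m}\rceil$. Then $(T/C)^{(m-2)/2}\le T^{1-2/m}$, which proves the upper bound.

If $m=2$, put $\ell=\log G/\log\log G$ and take $C=\lceil C_0+\ell\rceil$. Since $\log\ell\ge\frac12\log\log G$, we have $\log T/\log C\le\frac12+2\ell$. The upper bound again follows.

For the lower bounds, use Proposition 5 with $\tau=\min(D-m,\epsilon_0)$. Letting $L\to\infty$ in (a) gives $C^*\ge\tau/(4\epsilon^2)$. For large $G$, take in (b) or (c) the largest $L$ whose bound on $G_1$ does not exceed $G$. This gives $c\log G/\log\log G$ or $cG^{1-2/m}$, respectively. Bounded $G$ is covered by decreasing $c$. $\square$

### A.5 Proof of Proposition 5

We specify each dataset by vectors whose tensor squares sum to $\widehat{\mathcal C}$; the observations are these vectors multiplied by $\sqrt N$. Including the negative of every observation centers the data without changing $\widehat{\mathcal C}$ or the possible subsample covariances. Let $e_j$ denote orthonormal vectors, put $\beta=\tau/(2L)$, and let $C$ be the size of an accurate subsample.

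**(a)** Take $(e_0+\sqrt{\tau/2}\,e_l)/\sqrt L$ for $1\le l\le L$, together with $e_{L+1}/\sqrt2$. The nonzero eigenvalues are $1+\beta$, $1/2$, and $\beta$ repeated $L-1$ times. This gives the bounds on $\Delta_1$ and $G_1$.

The subsampled eigenfunction lies in the span of the selected curves. Suppose $C'\le C$ of the first $L$ curves are selected; accuracy forces $C'\ge1$. By symmetry, the projection of $\theta_1$ onto the span is parallel to the sum of these $C'$ curves. Its squared length is $(1+\beta)/(1+\tau/(2C'))$. Hence $\epsilon^2\ge\frac\tau4(1/C'-1/L)\ge\frac\tau4(1/C-1/L)$.

**(b)** Take $e_0$, $e_L$, and the *links* $\sqrt\beta\,(e_{j-1}+e_j)$ for $1\le j\le L$. Then $\widehat{\mathcal C}$ is tridiagonal, with off-diagonal entries $\beta$ and trace $2+\tau$. The links contribute an operator of norm at most $4\beta\le1/2$. Thus $1\le\lambda_2\le\lambda_1\le2$ and
$$1+\Delta_1\le\operatorname{tr}(\widehat{\mathcal C})/\lambda_2\le2+\tau .$$

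By the Perron–Frobenius theorem, $\lambda_1$ is simple and $\theta_1$ can be taken positive. Reflection symmetry gives $\theta_1(0)=\theta_1(L)$. From $1\le\lambda_1\le2\theta_1(0)^2+1/2$, both entries are at least $1/2$.

Computing the corner entry of the adjugate of $\lambda_1I-\widehat{\mathcal C}$ in two ways gives
$$\theta_1(0)\theta_1(L)\prod_{s=2}^{L+1}(\lambda_1-\lambda_s)=\beta^L .$$
Consequently $(\lambda_1-\lambda_2)\lambda_1^{L-1}\ge\beta^L$, and $G_1\le(2/\beta)^L$.

If a link is omitted, $\widetilde{\mathcal C}$ splits into two blocks separating $e_0$ from $e_L$. A simple leading eigenfunction lies in one block. Then $\widetilde P_1$ annihilates $e_0$ or $e_L$, so $\|\widetilde P_1-\widehat P_1\|\ge1/2$. All $L$ links are therefore needed.

**(c)** *Step 1: the dataset.* Put $k=m-1\ge2$. Let $\xi$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^k$, and set
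$$\psi=\mathbb E\,\xi^{2L}=\prod_{j=0}^{L-1}\frac{2j+1}{2j+k}\asymp L^{-(m-2)/2}.$$
Since $\psi\le1/2$, the number $\alpha=1-\beta+2\beta\psi$ lies in $[1-\beta,1]$. Define
$$\Gamma(s)=\alpha+ks+\beta(1+s+\dots+s^{2L-1})=\sum_jc_js^j .$$
This polynomial satisfies
$$(1-s)\Gamma(s)=1+2\beta\psi+(k-\alpha)s-ks^2-\beta s^{2L}. \tag{10}$$

For a unit vector $v\in\mathbb R^k$, let $x(v)=(\sqrt{c_j}\,v^{\otimes j})_{0\le j<2L}$. Then $\langle x(v),x(v')\rangle=\Gamma(\langle v,v'\rangle)$. Put
$$\widehat{\mathcal C}=\int x(v)\otimes x(v)\,dv,$$
where $dv$ is the uniform probability measure. By Carathéodory's theorem, the integral equals a finite convex combination of values of the integrand. It is thus the covariance of a finite dataset of multiples of vectors $x(v)$.

The nonzero eigenvalues of $\widehat{\mathcal C}$ are those of the integral operator with kernel $\Gamma(\langle v,v'\rangle)$. By rotation invariance, constants have eigenvalue $\mathbb E\,\Gamma(\xi)$. The $k$ coordinate functions have eigenvalue $\mathbb E\,\xi\Gamma(\xi)\ge k\,\mathbb E\xi^2=1$. By (10), the first of these eigenvalues exceeds the second by $\beta\psi$.

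The trace is $\Gamma(1)\le m+\tau$, so all other eigenvalues sum to at most $\tau$. Hence
$$1\le\lambda_2<\lambda_1\le1+\tau,\qquad 1+\Delta_1\le m+\tau,\qquad G_1\le\frac2{\beta\psi}\le\frac{KL^{m/2}}\tau .$$
Moreover $\theta_1=\lambda_1^{-1/2}\int x(v)\,dv$, and $\langle\theta_1,x(v)\rangle=\sqrt{\lambda_1}$ for every $v$.

*Step 2: centering an accurate subsample.* After rescaling, write
$$\widetilde{\mathcal C}=\sum_{i=1}^Cw_i\,x(v_i)\otimes x(v_i),\qquad w_i>0,\quad\sum_iw_i=1 .$$
Let $(\tilde\lambda,\tilde\theta)$ be its leading eigenpair, signed so that $\|\tilde\theta-\theta_1\|\le\sqrt2\epsilon_0$. Then
$$f_i:=\langle\tilde\theta,x(v_i)\rangle=1+O(\epsilon_0),\qquad \tilde\lambda=\sum_iw_if_i^2=1+O(\epsilon_0).$$

Compress $\widetilde{\mathcal C}$ to the components $j=0,1$ of $x(v)$. The resulting $m\times m$ matrix is at most $\tilde\lambda I$ and has trace $c_0+c_1\ge m$. It therefore equals $I+O(\epsilon_0)$. Reading off its blocks and using the estimate of $f_i$, we get
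$$\sum_iw_if_iv_i=O(\epsilon_0),\qquad \sum_iw_if_iv_iv_i^T=I/k+O(\epsilon_0).$$

Consider $\sum_iw_if_i\log(1+\langle b,v_i\rangle)$ on the ball $|b|\le1/2$. It vanishes at $b=0$. Since $\log(1+s)\le s-s^2/4$ for $|s|\le1/2$, its boundary values are at most $O(\epsilon_0)-1/(16k)$.

Choose $\epsilon_0$ so that this bound is negative and all $f_i$ are positive. There is then an interior maximizer $b$. Its first order condition is
$$\sum_i\nu_iv_i=0,\qquad\text{where}\quad \nu_i\propto\frac{w_if_i}{d_i},\quad d_i=1+\langle b,v_i\rangle. \tag{11}$$
Normalize the positive numbers $\nu_i$ to sum to one.

*Step 3: a positivity inequality.* Put $s_{ij}=\langle v_i,v_j\rangle$, and define $C\times C$ matrices
$$\Sigma=\tilde\lambda\operatorname{diag}(w_i^{-1})-[\Gamma(s_{ij})],\qquad V_{ij}=\frac{d_id_j}{1-|b|^2}-(1-s_{ij}).$$
The matrix $\Sigma$ is positive semidefinite because $\tilde\lambda$ is the largest eigenvalue of $\widetilde{\mathcal C}$. The eigenvalue equation shows that $\Sigma$ annihilates $(w_if_i)_i$, and hence $(\nu_id_i)_i$.

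The matrix $V$ is also positive semidefinite. Given coefficients $h_i$, put $r=\sum_ih_i$ and $u=\sum_ih_iv_i$. Then
$$(1-|b|^2)\,h^TVh=|u+rb|^2+\langle b,u\rangle^2-|b|^2|u|^2\ge(1-|b|^2)|u_\perp|^2\ge0,$$
where $u_\perp$ is the component of $u$ orthogonal to $b$.

The Schur product theorem now gives
$$0\le\sum_{i,j}\nu_i\nu_j\Sigma_{ij}V_{ij}=\sum_{i,j}\nu_i\nu_j(1-s_{ij})\Gamma(s_{ij}). \tag{12}$$
For the equality, the term $d_id_j$ vanishes against $\Sigma$, and $\operatorname{diag}(w_i^{-1})$ contributes nothing because $s_{ii}=1$.

Finally, (11) gives $\sum_{i,j}\nu_i\nu_js_{ij}=0$, while
$$\sum_{i,j}\nu_i\nu_js_{ij}^2=\Big\|\sum_i\nu_iv_iv_i^T\Big\|_{HS}^2\ge\frac1k,\qquad \sum_{i,j}\nu_i\nu_js_{ij}^{2L}\ge\sum_i\nu_i^2\ge\frac1C .$$
Inserting (10) into (12) yields $0\le2\beta\psi-\beta/C$. Therefore $C\ge1/(2\psi)\asymp L^{(m-2)/2}$. $\square$

### A.6 Proof of Proposition 6

Fix $0<\tau\le\min\{(D-5)/3,\epsilon_1^2\}$, with $\epsilon_1$ sufficiently small. Implicit constants in this proof are absolute. Let $a_1,a_2,a_3$ be the columns of $(I_3+\frac13\mathbf 1\mathbf 1^T)^{1/2}$. With the convention of A.5, form two orthogonal blocks.

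- The first consists of $(a_j+\sqrt\tau\,e_{jl})/\sqrt L$ for $j\le3$ and $l\le L$. The $e_{jl}$ are orthonormal and orthogonal to all $a_j$. Its nonzero eigenvalues are $2+\tau/L$, then $1+\tau/L$ twice, and $\tau/L$ repeated $3L-3$ times.
- The second consists of $\big(1,\pm(1/2+\tau/L)^{1/2}\big)$. Its eigenvalues are $2$ and $1+2\tau/L$.

For $R=1,3$, we have $R+\Delta_R\le5+3\tau$ and $G_R\le3L/\tau$. Take $L=\lfloor\tau G/3\rfloor$.

Consider a subsample of size $C$ that is accurate for both values of $R$. Let $\lambda,\lambda'$ be the two largest eigenvalues of its first block. Accuracy preserves the rank of each projection on each block. Both eigenvalues of the second block must therefore lie strictly between $\lambda'$ and $\lambda$. Their ratio is at least the ratio $2/(1+2\tau/L)$ of that block's diagonal entries. Thus
$$\lambda>2(1-2\tau/L)\lambda'. \tag{13}$$

Write the first block as $\sum w_{jl}(a_j+\sqrt\tau e_{jl})^{\otimes2}$, scaled so that $\sum w_{jl}=3$. Put $r_j=\sum_lw_{jl}$ and $H(r)=\sum_jr_ja_ja_j^T$. The block equals $H(r)+O(\epsilon_1)$. Its leading eigenfunction, suitably signed, is $(a_1+a_2+a_3)/\sqrt6+O(\epsilon_1)$. The eigenvalue equation gives $2r_j=\lambda+O(\epsilon_1)$. Hence
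$$r_j=1+O(\epsilon_1),\qquad \lambda=2+O(\epsilon_1),\qquad \lambda'=1+O(\epsilon_1).$$

For $s\in\{\lambda,\lambda'\}$, subtract $sI$ from the block and eliminate the coordinates $e_{jl}$. The Schur complement is $H(r(s))-sI$, where
$$r_j(s)=r_j+\sum_l\frac{\tau w_{jl}^2}{s-\tau w_{jl}} .$$
By inertia, $\lambda=\lambda_1(H(r(\lambda)))$ and $\lambda'=\lambda_2(H(r(\lambda')))$. Cauchy–Schwarz gives
$$r_j(\lambda')-r_j(\lambda)\ge\tau\Big(\frac1{\lambda'}-\frac1\lambda\Big)\frac{r_j^2}C\ge\frac\tau{4C}\,r_j(\lambda').$$

For small $h$ with $\sum_jh_j=0$, first order eigenvalue perturbation gives
$$\lambda_1(H(\mathbf 1+h))=2+O(|h|^2),\qquad \lambda_2(H(\mathbf 1+h))=1+|h|/\sqrt6+O(|h|^2).$$
The second formula holds because the compression of $\operatorname{diag}(h)$ to $\mathbf 1^\perp$ has trace zero and squared Hilbert–Schmidt norm $|h|^2/3$. By homogeneity, $\lambda_1(H)\le2\lambda_2(H)$ for all weights near $\mathbf 1$. Therefore
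$$\lambda\le\Big(1-\frac\tau{4C}\Big)\lambda_1(H(r(\lambda')))\le2\Big(1-\frac\tau{4C}\Big)\lambda' .$$
Comparison with (13) gives $C>L/8$. $\square$

## Appendix B Proof of Theorem 7

*Upper bounds.* We may assume $\|\mathbf Y\|_N=1$. In rank at most $m+1$, apply Carathéodory's theorem to the pairs $(x_n\otimes x_n,Y_nx_n)$.

Otherwise append $Y_n$ to $\phi_n$ as one extra coordinate, leaving $a_n$ and $z_n$ unchanged. Then $Z\le2m+2$, so A.3 and A.4 apply as written. They give an $\epsilon$-accurate subsample of the stated size, with $\omega\le\epsilon$. The bound on $U$ also gives
$$\|A-A^0\|\le2\epsilon,\qquad \|S^{-1}(\tilde\zeta-\hat\zeta)\|\le\epsilon .$$

Let $P=\widehat P_R$, and let $\Pi$ project orthogonally onto $S(\operatorname{ran}\widetilde P_R)$. Since $(I-P)S=I-P$ and $\|Sv\|\ge\|v\|$, we have $\|\Pi-P\|\le\epsilon$. The normal equations of the two estimators are
$$(\Pi A\Pi+I-\Pi)\,S\widetilde\Psi=\Pi S^{-1}\tilde\zeta,\qquad S\widehat\Psi=PS^{-1}\hat\zeta .$$
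The operator in parentheses is $I+O(\epsilon)$ because $PA^0P=P$. Also $\|S^{-1}\hat\zeta\|\le1$ by Cauchy–Schwarz. For small $\epsilon$, it follows that $\|S(\widetilde\Psi-\widehat\Psi)\|=O(\epsilon)$.

Since $\widehat{\mathcal C}\preceq S^2$, the left side of (3) is $O(\epsilon)$. Rescaling $\epsilon$ by a constant proves the upper bounds.

*Lower bounds.* Use the datasets of Proposition 5 with $Y_n=\langle x_n,\theta_1\rangle$. Then $\widehat\Psi=\theta_1$ and $\widetilde\Psi=\widetilde P_1\theta_1$. The left side of (3) is at least
$$\sqrt{\lambda_1}\,\langle\theta_1,(I-\widetilde P_1)\theta_1\rangle=\|\mathbf Y\|_N\,\|\widetilde P_1-\widehat P_1\|^2 .$$
Every subsample satisfying (3) is therefore $\sqrt\epsilon$-accurate, and Proposition 5 applies. $\square$
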